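# Optimal Batch Predictive Inference for Arbitrary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free prediction of a function of $m$ unobserved test points from $n$ calibration points. Existing finite-sample methods at level $\alpha$ either restrict the function or need $n\ge m(1/\alpha-1)$. We give a method that is valid under exchangeability for *every* function whenever $n>m$, and we determine the optimal price of not knowing the distribution. The method is as tight as an oracle that works at error level of order $\alpha^{(n+m)/(n-m)}$ and lets an adversary replace about $\log(1/\alpha)/\log(n/m)$ test points. No valid procedure can improve the exponent or the leading term in the number of replacements. The exponent cannot be improved even for monotone functions of a scalar score, and once $m\ge n$ the price is no longer bounded as the sample sizes grow. The main tool is a sharp supersaturation inequality for intersecting families.

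## 1 Introduction

Suppose we hold calibration data $Z_i=(X_i,Y_i)\in\mathcal Z$, $i\in[n]$, and wish to predict a summary $g(Z^{\rm test})$ of a batch $Z^{\rm test}=(Z_{n+1},\dots,Z_{n+m})$. Lee, Tchetgen Tchetgen and Dobriban (2024) posed this problem for general $g$, with $m$ comparable to $n$. Their *batch PI* method treats *monotone targets*, meaning symmetric, coordinatewise nondecreasing functions of real scores $s(Z_{n+j})$. Many targets fall outside this class:

1. **Summaries of several variables**, such as a model's worst-group error or calibration error on the next batch.
2. **Summaries with interactions**, such as the largest matching in the next pool of donors and patients, or the median pairwise distance.
3. **Summaries that depend on order**, such as the largest cumulative loss or the longest queue.

An oracle that knows the distribution would report a quantile of $g(Z^{\rm test})$. We ask how close a distribution-free method can come to this oracle when nothing is assumed about $g$.

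**Notation.** Let $N=n+m$ and $[n]=\{1,\dots,n\}$. For $n>m$, put
$$\kappa=\frac{n+m}{n-m},\qquad \ell=\log\frac nm .$$
We write $d_H$ for Hamming distance between tuples, $\mathrm{KL}$ for relative entropy, and $\Phi$ for the standard normal distribution function. The $\tau$-quantile of $V$ is $Q_\tau(V)=\inf\{t:\mathbb P(V\le t)\ge\tau\}$. All functions below are assumed measurable.

### 1.1 Main contributions

1. **A method for every target.** *Edited subsampling* has finite-sample coverage for all $g$ and all $n>m$ (Theorem 1). Its tuning parameters are explicit and depend only on $\alpha$ and $m/n$.
2. **The optimal price.** We prove matching lower bounds over all procedures, for both the oracle's error level and the number of replaced points. One method attains both, and $m=n$ is a sharp threshold (Theorem 2).
3. **A supersaturation inequality.** The guarantee rests on a dimension-free inequality for disjoint random tuples (Proposition 2). It substitutes for reverse hypercontractivity, which fails for such tuples.

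### 1.2 Problem setting

Let $g:\mathcal Z^m\to\mathbb R$ be arbitrary. A *bound* $U$ is a possibly randomized function of the calibration data. It is *valid* if
$$\mathbb P\{g(Z^{\rm test})\le U\}\ge1-\alpha. \tag{1}$$
Our guarantees hold for all exchangeable data. Theorem 2 gives lower bounds even for procedures that satisfy (1) only for i.i.d. data. Two-sided intervals follow by also treating $-g$.

Any valid method must allow for rare values that the calibration set has missed. Conformal prediction does this by adding a point at $+\infty$. For general $g$, we use the *$k$-edit envelope*
$$g^{+k}(z)=\sup\{g(z'):d_H(z,z')\le k\}.$$

**Definition 1.** A bound $U$ is *$(\delta,k)$-competitive* if, under every i.i.d. law,
$$\mathbb P\big\{U\le Q_{1-\delta}\big(g^{+k}(Z^{\rm test})\big)\big\}\ge 1/2 .$$

The oracle is $(\alpha,0)$-competitive. We seek valid bounds with $\delta$ as large, and $k$ as small, as possible.

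### 1.3 Related work

The closest work is Lee et al. (2024). Vovk (2013) and Gazin, Blanchard and Roquain (2024) also study conformal inference for several test points. For population means of independent nonnegative data, Vlassis and Thomas (2026) proved the validity of Gaffke's bound. For nonlinear statistics, Maurer and Pontil (2018) give empirical Bernstein bounds under conditions on first and mixed second differences. Luo and Barber (2024) show that black-box evaluation of an algorithm has little power unless the data contain many disjoint batches.

Subsampling goes back to Hartigan (1969), Wu (1990) and Politis and Romano (1994). Its general guarantees involve a distributional approximation; see Paul and Kuchibhotla (2026). The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) uses extremes over *disjoint* subsamples. Maximizing over Hamming balls is familiar from differential privacy (Nissim, Raskhodnikova and Smith, 2007).

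The exponent $(1+\rho)/(1-\rho)$ appears in reverse hypercontractivity for $\rho$-correlated bits (Borell, 1982; Mossel et al., 2006). No such inequality holds for disjoint sets, since two sets containing a common point are never disjoint. Friedgut and Regev (2018) describe families with few disjoint pairs, and Ahlswede and Khachatrian (1997) find the largest $t$-intersecting families. Our proof combines the sequential coupling of Marton (1986) with the entropic view of reverse hypercontractivity (Kamath, 2015). The new ingredient is Lemma 1. Our lower bounds borrow the higher criticism statistic (Donoho and Jin, 2004), the truncated second moment method (Ingster, 1997), and the idea of linear secret sharing (Shamir, 1979).

## 2 Main results

A *sub-batch* is an ordered list of $m$ calibration points with distinct indices.

### 2.1 Baseline approaches

Conformal prediction on disjoint sub-batches is valid for any $g$, but returns $U=\infty$ when $n<m(1/\alpha-1)$ (Lee et al., 2024). At the other extreme, let $U_{\rm all}$ be the maximum of $g^{+k}$ over *all* sub-batches. Its worst-case error can be found exactly. For a uniform $m$-subset $B$ of $[N]$, put
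$$\alpha_k=\max_{0\le r\le (N-k-1)/2}\mathbb P\{|B\cap[2r+k+1]|\ge r+k+1\}.$$

**Proposition 1 (Using all sub-batches).** *Let $n\ge m>k\ge0$. Under exchangeability, $U_{\rm all}$ is valid at level $\alpha_k$, and $U_{\rm all}\le Q_1(g^{+k}(Z^{\rm test}))$ almost surely. For each $\alpha<\alpha_k$, there is a target for which no bound with the latter property is valid at level $\alpha$.*

The Erdős–Ko–Rado theorem gives $\alpha_0=m/N$. So the threshold $n\ge m(1/\alpha-1)$ cannot be passed without edits. However, $U_{\rm all}$ is far too large to be useful. For the mean with $n=2m$, it is at least the average of the top half of the calibration data.

### 2.2 Proposed method: edited subsampling

It turns out that a bounded number of random sub-batches suffices.

> **Algorithm 1: Edited subsampling**
>
> **Input:** Calibration data, target $g$, number of draws $M$, edit counts $k_1,\dots,k_M$.
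>
> **Step 1:** Draw sub-batches $Z^{(1)},\dots,Z^{(M)}$ independently and uniformly.
>
> **Step 2:** Compute $g^{+k_j}(Z^{(j)})$ for $j\in[M]$.
>
> **Return:** $U=\max_{j\in[M]}g^{+k_j}(Z^{(j)})$.

**Theorem 1 (Validity of edited subsampling).** *Let $n>m$, let $Z_1,\dots,Z_N$ be exchangeable, and let $g$ be arbitrary. Algorithm 1 satisfies (1) in each of the following cases.*

*(a) Fixed edits. With $L=\log(34/\alpha)$, we have $M\ge(34/\alpha)^\kappa$ and*
$$k_j=k\ge\Big(\sqrt{L/\ell}+3\sqrt{\tfrac\kappa2\log(3L+3)}\Big)^2 .$$

*(b) Geometric edits. For some $s>0$, we have $M+1\ge(4/\alpha)^{\kappa+s}$, and the $k_j$ are drawn independently with $\mathbb P\{k_j\ge i\}=(m/n)^{si}$ for $i\ge 0$.*

For example, take $n=4m$ and $\alpha=0.1$. Part (b) with $s=1/3$ needs 1,600 sub-batches and about $1.7$ edits per sub-batch on average, however large $m$ is. Disjoint sub-batches would need $n\ge9m$.

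Each sub-batch has the law of the test batch, so
$$\mathbb P\{U>t\}\le M\,\mathbb P\{g^{+k_1}(Z^{\rm test})>t\}. \tag{2}$$
In case (a), $U$ is therefore $(1/(2M),k)$-competitive.

The proofs are in the Appendix. We describe the idea for Theorem 1 here. Condition on the pooled data, so that the test batch is uniform on the set $\Omega$ of $m$-tuples of distinct elements of $[N]$. Call a tuple *bad* if edited sub-batches of its complement rarely reach its $g$-value. Split the bad tuples by $g$-value into a lower half $\mathcal F$ and an upper half $\mathcal G$. Then a random tuple disjoint from a member of $\mathcal F$ is rarely close to $\mathcal G$. The next result shows that this forces both halves to be small.

**Proposition 2 (Supersaturation).** *Let $n>m$, and let $\mathcal F,\mathcal G\subset\Omega$ both have size $2e^{-L}|\Omega|$. Let $\rho_0$ be the law of a uniform element of $\mathcal F$ paired with a uniform tuple disjoint from it. There are random tuples $B\in\mathcal F$, $B'\in\Omega$ and $C\in\mathcal G$ such that*
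$$\mathrm{KL}\big(\mathrm{Law}(B,B')\,\|\,\rho_0\big)\le\kappa L,\qquad \mathbb E\,d_H(B',C)\le L/\ell, \tag{3}$$
*and, for every $T>0$,*
$$\mathbb P\Big\{d_H(B',C)>\big(\sqrt{L/\ell}+3\sqrt{\kappa T/2}\big)^2\Big\}\le3e^{-T}. \tag{4}$$

### 2.3 Optimality

Fix $\alpha$ and a ratio $\lambda>0$. Call $(\delta,k)$ *attainable* if, along some sequence with $n\to\infty$ and $m/n\to\lambda$, every target on every sample space has a $(\delta,k)$-competitive bound that is valid for i.i.d. data. The bound may use full knowledge of $g$ and unlimited computation.

**Theorem 2 (The optimal price).** *Let $\lambda<1$ and write $\kappa=(1+\lambda)/(1-\lambda)$. There are $c,C>0$, depending only on $\lambda$, such that the following hold for all small $\alpha$, with $L=\log(1/\alpha)$.*

*(i) Algorithm 1 attains a pair with*
$$\delta\ge c\,\alpha^\kappa\qquad\text{and}\qquad k\le\frac{L}{\log(1/\lambda)}+C\sqrt{L\log L}.$$

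*(ii) Every attainable pair has $\delta\le\alpha^\kappa L^C$, however large $k$ is.*

*(iii) Every attainable pair has $k\ge L/\log(1/\lambda)-C\log L$, even if $\delta=0$.*

*(iv) If instead $\lambda\ge1$, then for every $\alpha<1/8$ no pair with $\delta>0$ is attainable.*

*Parts (ii) and (iv) remain true if only monotone targets are considered.*

To leading order, then, there is no trade-off between $\delta$ and $k$. Monotonicity does not improve the worst-case exponent. Batch PI remains valid when $m\ge n$, but by (iv) neither it nor any other method then has a price that stays bounded as $n$ grows.

### 2.4 Computationally tractable examples

Validity is preserved if $g^{+k}$ is replaced by any upper bound.

- For a monotone target, $g^{+k}$ is obtained by raising the $k$ smallest scores to the top of their range.
- If $g$ is an order statistic of $\binom m2$ pairwise values, an upper bound is the order statistic $km$ places higher. The values need not be bounded.
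- If one replacement changes $g$ by at most $\Delta$, an upper bound is $g+k\Delta$.

## 3 Use cases

### 3.1 Targets with unknown fluctuations

Suppose one replacement changes $g$ by at most $\Delta$, as for matchings or cumulative bounded losses. With $M$ and $k$ as in Theorem 1(a), the interval
$$\Big[\min_j g(Z^{(j)})-k\Delta,\ \max_j g(Z^{(j)})+k\Delta\Big]$$
contains $g(Z^{\rm test})$ with probability at least $1-2\alpha$. If $g(Z^{\rm test})$ is sub-Gaussian with an unknown scale $\sigma$, the usual maximal inequality bounds the expected length by $2\sigma\sqrt{2\log M}+2k\Delta$. For fixed $m/n$ and the smallest allowed $M$ and $k$, this has order $\sigma\sqrt L+\Delta L$. McDiarmid's inequality needs independence and gives order $\Delta\sqrt{mL}$.

### 3.2 Regular targets

Let the data be i.i.d. from a fixed law, with $m/n\to\lambda<1$. Suppose that $g(Z^{\rm test})$ and $g^{+k}(Z^{\rm test})$ both equal $\theta+m^{-1}\sum_j\psi(Z_{n+j})+o_P(m^{-1/2})$, where $\psi$ has mean zero and variance $\sigma^2$. By the finite population central limit theorem,
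$$\sqrt m\Big(U-\theta-\frac1n\sum_{i\le n}\psi(Z_i)\Big)\Rightarrow\sigma\sqrt{1-\lambda}\,\max_{j\le M}G_j ,$$
with $G_j$ independent standard normals. Now let $\alpha\to0$ with $M$ as small as Theorem 1(a) allows. Since $(1-\lambda)\kappa=1+\lambda$, the right side is $(1+o_P(1))\,\sigma\sqrt{1+\lambda}\,\Phi^{-1}(1-\alpha)$. This is the margin of the normal-theory prediction bound.

## 4 Discussion

Any calibration set larger than the test batch supports distribution-free prediction of any function of the batch, and we have found the optimal price to leading order. Our constants are not optimized, $M$ grows quickly as $m/n\to1$, and we have not run experiments. For targets that a single point can change without limit, such as the mean of unbounded data, the bound is infinite.

Several questions are left open. How fast must $\delta$ decay with $n$ for monotone targets when $m\ge n$? Do such targets need fewer edits than Theorem 2(iii) requires in general? Is there a cross-validation version, in which $g$ is trained on the calibration data?

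## Appendix A: Proofs

### A.1 A one-step inequality

In A.1–A.3, let $p=m/N$, $q=n/N$ and $\varepsilon=q-p=1/\kappa$, so that $\ell=\log(q/p)$. For $c>0$ and $x\ge-c$, define
$$\varphi_c(x)=(c+x)\log(1+x/c)-x .$$
Then $\varphi_c(0)=\varphi_c'(0)=0$ and $\varphi_c''(x)=1/(c+x)$. Also,
$$\varphi_c(x)-2\big(\sqrt{c+x}-\sqrt c\big)^2\ \text{ has the sign of }x, \tag{5}$$
because its derivative is $2(\log w-1+1/w)\ge0$, where $w=\sqrt{1+x/c}$. Put
$$I(x)=\varphi_p(x)+\varphi_q(-x),\qquad D(x,y)=\varphi_p(x)+\varphi_p(y)+\varphi_\varepsilon(-x-y).$$
Thus $I(x)$ is the relative entropy of $(p+x,q-x)$ from $(p,q)$, and $D(x,y)$ is that of $(p+x,p+y,\varepsilon-x-y)$ from $(p,p,\varepsilon)$. We use the refined Pinsker inequality (Hoeffding, 1963; Ordentlich and Weinberger, 2005):
$$I(x)\ge\kappa\ell\,x^2\quad\text{for }x\in[-p,q],\qquad\text{where }\kappa\ell\ge2. \tag{6}$$

**Lemma 1.** *For all $x,y\in[-p,q]$ there is $\eta$ with $0\le\eta\le(x+y)^2/(4\varepsilon)$, $y-\eta\ge-p$ and $x+y-\eta\le\varepsilon$, such that*
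$$\varepsilon D(x,y-\eta)\le q\{I(x)+I(y)\}.$$

*Proof.* Write $\Sigma=x+y$, and note that $(\Sigma-\varepsilon)_+\le\Sigma^2/(4\varepsilon)$. Define
$$J(x)=p\varphi_p(x)+q\varphi_q(-x),\qquad R(x)=\varepsilon\varphi_\varepsilon(-\min\{x,\varepsilon\}).$$
The desired inequality is equivalent to
$$R(\Sigma-\eta)\le J(x)+J(y)+\varepsilon\{\varphi_p(y)-\varphi_p(y-\eta)\}. \tag{7}$$

We first show that $R\le J$ on $[-p,q]$. For $x<\varepsilon$,
$$(J-R)''(x)=\frac p{p+x}+\frac q{q-x}-\frac\varepsilon{\varepsilon-x}.$$
This is positive for $x\le0$. It is decreasing on $[0,\varepsilon)$, since $q/(q-x)^2\le\varepsilon/(\varepsilon-x)^2$ there. So $J-R$ is convex up to some positive point and concave from there to $\varepsilon$. It vanishes with its derivative at $0$, and $J(\varepsilon)=\varepsilon^2=R(\varepsilon)$. Hence it is nonnegative on $[-p,\varepsilon]$. Beyond $\varepsilon$, $J$ increases and $R$ is constant.

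*Case 1: $x\ge\varepsilon$ and $\Sigma\ge\varepsilon$.* Take $\eta=\Sigma-\varepsilon$. Then $D(x,y-\eta)=I(x)+(q-x)\ell\le I(x)+p\ell$. Since $\varepsilon\ell=I(\varepsilon)\le I(x)$, we get $\varepsilon D(x,y-\eta)\le qI(x)$.

*Case 2: $x,y\le0$.* Take $\eta=0$. For negative arguments, $R''\le1$ and $J''\ge2$. Hence $R(\Sigma)\le\Sigma^2/2\le x^2+y^2\le J(x)+J(y)$.

*Case 3: $xy<0$, outside Case 1.* Take $\eta=(\Sigma-\varepsilon)_+$. The function $R$ is quasiconvex and $\Sigma$ lies between $x$ and $y$, so
$$R(\Sigma-\eta)=R(\Sigma)\le\max\{R(x),R(y)\}\le J(x)+J(y).$$
If $\eta>0$, then $x<0$ and $0\le y-\eta\le y$. So the last term of (7) is nonnegative.

*Case 4: $0\le x<\varepsilon$ and $y\ge0$.* Take $\eta=\min\{y,\Sigma^2/(4\varepsilon)\}$. If $\eta=y$, then (7) follows from $R(x)\le J(x)$. Otherwise $\Sigma-\eta\ge0$ and $\varepsilon-(\Sigma-\eta)=(2\varepsilon-\Sigma)^2/(4\varepsilon)\ge0$. By (5),
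$$R(\Sigma-\eta)\le\tfrac12\big(2\varepsilon-|2\varepsilon-\Sigma|\big)^2\le\tfrac12\Sigma^2 .$$
On the right of (7), $q\varphi_q(-x)\ge x^2/2$ and $q\varphi_q(-y)\ge y^2/2$. By convexity and $\varepsilon\eta=\Sigma^2/4\ge xy$, the last term is at least $\varepsilon(\eta/y)\varphi_p(y)\ge x\varphi_p(y)$. It remains to show $xy\le p\varphi_p(x)+(p+x)\varphi_p(y)$. With $x=pa$ and $y=pb$, this reads
$$aw\le\varphi_1(a)+\varphi_1(b),\qquad\text{where } w=b-\varphi_1(b).$$
The inequality $\log(1+b)\ge2b/(2+b)$ gives $w\le\log(1+b)$. Young's inequality then gives
$$aw\le\varphi_1(a)+e^w-1-w\le\varphi_1(a)+b-w=\varphi_1(a)+\varphi_1(b).\qquad\square$$

### A.2 Proof of Proposition 2

*Step 1: Passing to a product space.* Let $\mu_p$ be the law of a random subset of $[N]$ that contains each point independently with probability $p$. For $|S|\ge m$, let $f(S)$ be the fraction of the tuples with entries in $S$ that belong to $\mathcal F$. Put $f(S)=0$ for $|S|<m$. Define $f'$ likewise from $\mathcal G$.

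An integer mean of a binomial law is also its median (Kaas and Buhrman, 1980), so $\mu_p\{|S|\ge m\}\ge1/2$. By symmetry, $f$ and $f'$ have the same $\mu_p$-mean $e^{-L'}$, with $L'\le L$. Define probability laws $\nu=e^{L'}f\mu_p$ and $\nu'=e^{L'}f'\mu_p$. Their relative entropies from $\mu_p$ are
$$D_1=L'-\mathbb E_\nu\log(1/f),\qquad D_2=L'-\mathbb E_{\nu'}\log(1/f'). \tag{8}$$
Both are at most $L$.

*Step 2: The coupling.* We build sets $S,S',W$ by visiting $i=1,\dots,N$. Let $p+x_i$ be the $\nu$-probability that $i\in S$ given $S\cap[i-1]$. Let $p+y_i$ be the $\nu'$-probability that $i\in W$ given $W\cap[i-1]$. Take $\eta_i$ from Lemma 1.

Put $i$ in $S$ with probability $p+x_i$, in $S'$ with probability $p+y_i-\eta_i$, and otherwise in neither. If $i\in S'$, put it in $W$. If $i\notin S'$, put it in $W$ with conditional probability $\eta_i/(q-y_i+\eta_i)$.

Then $S\sim\nu$, $W\sim\nu'$, $S\cap S'=\emptyset$ and $S'\subset W$. Given the past, $i\in W\setminus S'$ has probability $\eta_i$. Let $\mathbb Q$ be the law under which points are assigned independently to $S$, $S'$ or neither, with probabilities $(p,p,\varepsilon)$. The chain rule, convexity of relative entropy and Lemma 1 give
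$$\mathrm{KL}(\mathrm{Law}(S,S')\|\mathbb Q)\le\mathbb E\sum_iD(x_i,y_i-\eta_i)\le\frac q\varepsilon(D_1+D_2). \tag{9}$$

*Step 3: Returning to tuples.* Given these sets, draw $B$ uniformly from the members of $\mathcal F$ with entries in $S$. Independently, draw $C$ uniformly from the members of $\mathcal G$ with entries in $W$. If $|S'|\ge m$, let $\bar S=S'$. Otherwise, enlarge $S'$ to a set $\bar S$ of size $m$, using uniformly chosen points outside $B\cup S'$.

To form $B'$, keep in place the entries of $C$ that lie in $S'$. Fill the other positions by sampling without replacement from the rest of $\bar S$. Then $B'$ is disjoint from $B$, and
$$d_H(B',C)\le|W\setminus S'|. \tag{10}$$

If $C$ were uniform over *all* tuples in $W$, then $B'$ would be uniform over the tuples in $\bar S$. For $|S'|\ge m$ this follows from invariance under permutations of $S'$. For $|S'|<m$ it follows from invariance under permutations of positions. By data processing, the law of $B'$ given $(S,S',W,B,\bar S)$ therefore has relative entropy at most $\log(1/f'(W))$ from that uniform law.

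Extend $\mathbb Q$ on $\{|S|\ge m\}$ as follows: draw a uniform tuple $B$ in $S$, form $\bar S$ as above, and draw a uniform tuple $B'$ in $\bar S$. By the chain rule, convexity, (8), (9) and $q/\varepsilon\ge1$, the law of our $(S,S',B,\bar S,B')$ has relative entropy from $\mathbb Q$ at most
$$\frac q\varepsilon(D_1+D_2)+\mathbb E\log\frac1{f(S)}+\mathbb E\log\frac1{f'(W)}\le\frac{2q}\varepsilon L'=(\kappa+1)L'.$$
Our law is concentrated on $\{|S|\ge m,\ B\in\mathcal F\}$, which has $\mathbb Q$-probability $e^{-L'}$. Conditioning $\mathbb Q$ on this event lowers the relative entropy by $L'$. By invariance under permutations of $[N]$, the conditioned law of $(B,B')$ is $\rho_0$. Data processing gives the first part of (3).

*Step 4: Counting edits.* Put $V=\sum_ix_i^2$ and $V'=\sum_iy_i^2$. Lemma 1 gives $\sum_i\eta_i\le\kappa(V+V')/2$. By (6), $\kappa\ell\,\mathbb EV\le\mathbb E\sum_iI(x_i)=D_1\le L$, and likewise for $V'$. With (10), this proves the second part of (3).

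For (4), let $a_i=(p+x_i)/p$ if $i\in S$, and $a_i=(q-x_i)/q$ otherwise. Then $\prod_ia_i=e^{L'}f(S)\le e^L$. Fix $\beta\in(0,1)$ and write $\mathrm{kl}$ for binary relative entropy. The Gibbs variational formula, Pinsker's inequality and (6) give
$$-\log\mathbb E[a_i^{-\beta}\mid\text{past}]=\min_w\big\{(1-\beta)\,\mathrm{kl}(w\|p+x_i)+\beta\,\mathrm{kl}(w\|p)\big\}\ge\frac{x_i^2}\Theta,$$
where $\Theta=\frac1{2(1-\beta)}+\frac1{\beta\kappa\ell}$. Hence $\mathbb Ee^{V/\Theta-\beta L}\le1$, and $V\le\Theta(\beta L+T)$ except with probability $e^{-T}$. The minimum of this threshold over $\beta$ is $\big(\sqrt{(L+T)/(\kappa\ell)}+\sqrt{T/2}\big)^2$. The same holds for $V'$. So, except with probability $2e^{-T}$,
$$\sum_i\eta_i\le A:=\big(\sqrt{(L+T)/\ell}+\sqrt{\kappa T/2}\big)^2 .$$

For $t\ge0$, conditioning step by step gives $\mathbb E\exp\{t|W\setminus S'|-(e^t-1)\sum_i\eta_i\}\le1$. Put $A'=(\sqrt A+\sqrt{T/2})^2$ and $e^t=A'/A$. By Markov's inequality and (5),
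$$\mathbb P\Big\{|W\setminus S'|>A',\ \sum_i\eta_i\le A\Big\}\le e^{-\varphi_A(A'-A)}\le e^{-T}.$$
Finally, $1/\ell\le\kappa/2$ and $\kappa\ge1$ give $\sqrt{A'}\le\sqrt{L/\ell}+3\sqrt{\kappa T/2}$. This proves (4). $\square$

### A.3 Proof of Theorem 1

By exchangeability, it suffices to treat a uniformly random permutation of fixed points $z_1,\dots,z_N$. The test batch is then $z_B$ with $B$ uniform on $\Omega$, and the sub-batches are independent uniform tuples disjoint from $B$. Put
$$\pi(B)=\mathbb P\{g^{+k_1}(Z^{(1)})\ge g(z_B)\mid B\}.$$
Let $\xi$ be the minimum of $M$ independent uniform variables on $[0,1]$, independent of $B$. The miscoverage is
$$\mathbb E(1-\pi(B))^M=\mathbb P\{\pi(B)<\xi\}. \tag{11}$$

Fix $u\in(0,1)$, and suppose $\mathcal H=\{B:\pi(B)\le u\}$ is nonempty. Sort it by $g(z_B)$. Let $\mathcal F$ and $\mathcal G$ be its first and last $\lceil|\mathcal H|/2\rceil$ members, and write their size as $2e^{-L_1}|\Omega|$. Then $\mathbb P\{\pi(B)\le u\}\le4e^{-L_1}$. Every member of $\mathcal G$ has a $g$-value at least that of every member of $\mathcal F$. Hence
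$$u\ge\mathbb P_{\rho_0}\{d_H(B',\mathcal G)\le k_1\}. \tag{12}$$
Let $\rho$ be the law of the pair $(B,B')$ from Proposition 2.

In case (b), the right side of (12) is $\mathbb E_{\rho_0}e^{-s\ell\,d_H(B',\mathcal G)}$. By the Gibbs variational formula and (3),
$$\log u\ge-s\ell\,\mathbb E_\rho\, d_H(B',\mathcal G)-\mathrm{KL}(\rho\|\rho_0)\ge-(s+\kappa)L_1 .$$
So $\mathbb P\{\pi(B)\le u\}\le4u^{1/(\kappa+s)}$. Since $\mathbb E\xi=1/(M+1)$, Jensen's inequality bounds (11) by $4(M+1)^{-1/(\kappa+s)}\le\alpha$.

In case (a), suppose first that $L_1\le L$, and let $E=\{d_H(B',\mathcal G)\le k\}$. Taking $T=\log(3L+3)$ in (4) gives $\rho(E)\ge L/(L+1)$. Data processing gives $\rho(E)\log(1/\rho_0(E))\le\kappa L_1+\log2$. Since $L>3$, (12) yields
$$\log(1/u)\le(1+1/L)(\kappa L_1+\log2)\le\kappa(L_1+2).$$
Whether or not $L_1\le L$, we conclude that $\mathbb P\{\pi(B)\le u\}\le4e^{-L}+4e^2u^{1/\kappa}$. So (11) is at most $4e^{-L}+4e^2(M+1)^{-1/\kappa}\le34e^{-L}=\alpha$. $\square$

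### A.4 Proof of Proposition 1

The almost sure bound holds because each sub-batch has the law of the test batch. For validity, fix the pooled data as in A.3. Suppose coverage fails at both $B$ and $C$, with $g(z_C)\ge g(z_B)$, and that they share at most $k$ indices. Replace the shared entries of $C$ by indices outside $B\cup C$, which is possible as $N\ge2m$. The result is a sub-batch for $B$ whose envelope is at least $g(z_B)$, a contradiction.

So any two failing tuples share at least $k+1$ indices. The complete intersection theorem (Ahlswede and Khachatrian, 1997) states that a family of $m$-subsets of $[N]$ with this property has at most $\alpha_k\binom Nm$ members. This proves validity.

For the converse, let $\mathbb F$ be a finite field, $\mathcal Z=\mathbb F^{\mathbb N}$, and $g(z)=m-\mathrm{rank}(z)$. Under the product uniform law $P$ on $\mathcal Z$, we have $g=0$ and $g^{+k}\le k$ almost surely.

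Draw $v_1,\dots,v_r$ independently from $P$. A *planted point* is a linear combination of them with independent uniform coefficients. Two facts hold.

- A test batch with at least $r+k+1$ planted points has $g\ge k+1$.
- At most $r$ planted points have linearly independent coefficient vectors with probability at least $\gamma=\prod_{i\ge1}(1-|\mathbb F|^{-i})$. Given such coefficients, and averaging over $v$, these points are i.i.d. from $P$.

Plant $2r+k+1$ points at uniformly random positions, and draw the others from $P$. The data are exchangeable. If the test batch receives at least $r+k+1$ planted points, the calibration set receives at most $r$. Given also that their coefficient vectors are linearly independent, the calibration data have law $P^n$, so $U\le k<g(Z^{\rm test})$. For the best $r$, the miscoverage is at least $\gamma\alpha_k$. Finally, $\gamma\to1$ as $|\mathbb F|\to\infty$. $\square$

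### A.5 Proof of Theorem 2

**Part (i).** Take $M=\lceil2(34/\alpha)^\kappa\rceil$. Let $k$ be the least integer exceeding the bound of Theorem 1(a) at the limiting ratio. The conditions of that theorem hold for large $n$, and (2) gives $\delta=1/(2M)$.

**Part (iii).** Use the target of A.4 with $\mathbb F=\mathbb F_2$, so that $\gamma>1/4$. Competitiveness gives $\mathbb P\{U\le k\}\ge1/2$ under $P$. Put $\theta=(k+1)/(1-\lambda)$ and $r=\lfloor\lambda\theta\rfloor$, so that $r+k+1=\lfloor\theta\rfloor$.

Given $v$, let each point independently be planted with probability $\theta/n$, and drawn from $P$ otherwise. This is an i.i.d. law. The numbers of planted calibration and test points converge to independent Poisson variables with means $\theta$ and $\lambda\theta$. Average (1) over $v$ and use the two facts in A.4. Writing $\mathrm{Po}_\theta$ for the Poisson mass function, we obtain
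$$\alpha\ge\tfrac18\,\mathrm{Po}_\theta(r)\,\mathrm{Po}_{\lambda\theta}(r+k+1)=\tfrac18\lambda^{k+1}\,\mathrm{Po}_{\lambda\theta}(r)\,\mathrm{Po}_\theta(r+k+1).$$
The last two factors are masses at modes. By Chebyshev's inequality, each is at least $0.15/\sqrt\theta$. Hence
$$\alpha\ge\frac{(1-\lambda)\lambda^{k+1}}{400(k+1)},$$
which implies (iii).

**A common bound for (ii) and (iv).** Suppose $(\delta,k)$ is attainable for monotone targets, with $0<\delta<1$. Fix $y\ge b\ge1$ and $\tau\in(0,1)$. Put $d=\lceil b^2e^{b^2/2}\rceil$ and $t=\sqrt{2\log(d/\delta)}$. We claim that
$$\alpha\ge(1-\tau)\Big(\frac12-\frac{3(1+y-b)}{\tau^2b^2}\Big)\,\Phi(b-y)\,\Phi(\sqrt\lambda\,y-t). \tag{13}$$

Let $P$ be uniform on $\mathcal Z=[0,1]$. For $j\in[d]$, put $\pi_j=m^{-j/(2d)}$ and
$$\psi_j(z)=\frac{\mathbf 1\{z\ge1-\pi_j\}-\pi_j}{\sqrt{\pi_j(1-\pi_j)}},\qquad g(z_1,\dots,z_m)=\max_{j\in[d]}\frac1{\sqrt m}\sum_{i=1}^m\psi_j(z_i).$$
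This is a monotone target. Under $P$, the $\psi_j$ have mean zero, variance one, and correlations tending to zero as $n\to\infty$. Also $\|\psi_j\|_\infty=O(m^{1/4})$, so $g^{+k}-g\to0$ uniformly.

By the Lindeberg central limit theorem, $g^{+k}(Z^{\rm test})\Rightarrow\max_{j\le d}G_j$ for independent standard normals $G_j$. Since $d\,\Phi(-t)\le\delta/2$, the quantile in Definition 1 is eventually at most $t$. So $\mathbb P\{U\le t\}\ge1/2$ under $P$.

Let $P_j$ have density $1+y\psi_j/\sqrt n$. Under $P_j$, the $j$-th normalized test sum converges to $\mathcal N(\sqrt\lambda\,y,1)$. Let $\Lambda$ be the average over $j$ of the likelihood ratios $dP_j^n/dP^n$ of the calibration data. The test and calibration data are independent under each $P_j$. Averaging (1) over $j$ therefore gives
$$\alpha\ge\mathbb E_P[\Lambda\mathbf 1\{U\le t\}]\,\big(\Phi(\sqrt\lambda\,y-t)-o(1)\big). \tag{14}$$

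Since $\|\psi_j\|_\infty=o(\sqrt n)$, a second-order expansion of the log likelihood ratios gives $\Lambda\Rightarrow d^{-1}\sum_je^{yG_j-y^2/2}$ under $P$. Truncate each summand to $\{G_j\le b\}$. A truncated summand has mean $\Phi(b-y)$ and is at most
$$e^{b^2/2-(y-b)^2/2}\le3(1+y-b)\,e^{b^2/2}\,\Phi(b-y).$$
Here we used $\Phi(-u)\ge e^{-u^2/2}/\{3(1+u)\}$ for $u\ge0$. Chebyshev's inequality now gives
$$\liminf_n\,\mathbb P\{\Lambda>(1-\tau)\Phi(b-y)\}\ge1-\frac{3(1+y-b)}{\tau^2b^2}.$$
Intersecting this event with $\{U\le t\}$ in (14) proves (13).

**Part (ii).** Put $H=\log(1/\delta)$, $b=\sqrt{2\lambda H/(1-\lambda)}$, $y=2b/(1+\lambda)$ and $\tau=1/2$. As $H\to\infty$, we have $t=b/\sqrt\lambda+O(b^{-1}\log b)$, and so
$$y-b=\frac b\kappa,\qquad t-\sqrt\lambda\,y=\frac b{\kappa\sqrt\lambda}+O\Big(\frac{\log b}b\Big).$$
Half the sum of the squares of these two quantities is $H/\kappa+O(\log H)$. Thus (13) gives $L\le H/\kappa+C'\log H$ whenever $H\ge H_0$, with $C'$ and $H_0$ depending only on $\lambda$.

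Decreasing $\delta$ preserves attainability. If some $\delta>\alpha^\kappa L^C$ were attainable, we could therefore take $H=\kappa L-C\log L$. For $C>\kappa C'$ and small $\alpha$, this contradicts the preceding inequality.

**Part (iv).** Keep $\delta$ fixed and let $y=b\to\infty$. Then $t-b\to0$. Since $\lambda\ge1$, (13) gives $\alpha\ge(1-\tau)/8$. Letting $\tau\to0$ completes the proof. $\square$
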